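# Trading Loops for Bits: On the Depth of Group Composition in Finite-Precision Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Saunshi et al. (2025) compose $n$ elements of a finite group by looping one constant-precision transformer layer $\lceil\log_2 n\rceil$ times, using heads of dimension $\lceil\log_2 n\rceil$. We ask how far this can be improved in their model, which has causal attention, free positional embeddings, and fixed-point arithmetic rounded after every operation. Fix a nontrivial finite group. Consider polynomial-width models with precision $s$ and $H\ge2$ heads of dimension $r$, where $s$ and $r$ exceed constants depending on the group. We show that the optimal number of loops is

$$\Theta\left(1+\frac{\log n}{\min\{sr+\log H,\ s+\log\log n\}}\right)$$

whenever the group is solvable or $s=O(\log\log n)$. The lower bound is unconditional and holds for every nontrivial group and every precision, even with untied layers. At constant precision, a block of constant size solves the problem in $\Theta(\log n)$ loops, and no smaller order is possible. Head dimension $O(\log\log n)$ already achieves the best depth available at polynomial width, up to a constant factor. The main tool is a restriction theorem whose loss per layer does not depend on the input length or the MLP.

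## 1 Introduction

Looped transformers gain depth by reusing one block of weights. Saunshi et al. (2025) argue that this suits reasoning, where depth can matter more than parameter count. Their first theoretical example is the product of $n$ elements of a finite group. A one-layer, two-head, constant-precision block computes it in $\lceil\log_2 n\rceil$ loops (their Theorem 5.1).

This example leaves both sides of the comparison open. The block grows with $n$, because each head addresses $n$ positions. The lower bound it is compared with is only superconstant, and is conditional. How many loops are needed, and how many can a larger block save?

We study these questions for a fixed nontrivial group, in the same architecture and arithmetic. It turns out that the heads do not need to address positions at all.

> *Claim 1: At constant precision, a block of constant size composes $n$ elements in $\Theta(\log n)$ loops, and no smaller order is possible.*

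Each token in this construction holds $O(1)$ bits, including its positional embedding. Wider heads then save loops, but only up to a point.

> *Claim 2: At constant precision and with a constant number of heads, the optimal loop count is inversely proportional to the head dimension until that dimension reaches $\log\log n$. Further polynomial growth saves only a constant factor.*

Saunshi et al. also show that loops can simulate chain-of-thought (CoT) reasoning. For narrow heads the converse fails.

> *Claim 3: At constant precision and depth, with $n^{o(1)}$ heads of dimension $o(\log n)$, no amount of CoT does noticeably better than guessing the product.*

Our contributions are as follows.

- In Section 3.1 we determine the optimal loop count, up to constant factors, in terms of precision, head dimension and number of heads. The upper bound requires a solvable group or precision $O(\log\log n)$.
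- In Section 3.2 we prove a restriction theorem for rounded attention. It allows arbitrary MLPs and gives exponentially small bounds on the advantage over guessing.
- In Section 3.3 we prove a lower bound for polynomial width that remains superconstant at every precision $o(\log n)$.
- In Section 3.4 we give the matching one-layer looped constructions. They use no padding tokens.

## 2 Preliminaries and notations

We use the model of Saunshi et al. (2025, Section 5.1 and Appendix B.1), whose arithmetic is that of Li et al. (2024). Logarithms are in base 2.

**Arithmetic.** At precision $s$, numbers lie in the set $\mathbb F_s$ of multiples of $2^{-s}$ in $[-B,B]$, where $B=2^s-2^{-s}$. Put $K=|\mathbb F_s|<2^{2s+1}$. We write $[y]$ for the element of $\mathbb F_s$ nearest to $y$, with ties broken toward zero. Every operation is rounded. A *rounded sum* is evaluated from left to right by $z\leftarrow[z+a_j]$, starting from zero, so it saturates at $\pm B$.

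**Architecture.** The state of a position starts as the sum of a token embedding and a positional embedding in $\mathbb F_s^d$. Positional embeddings are arbitrary and may depend on $n$. A layer is $(\mathsf{id}+\mathsf{FF})\circ(\mathsf{id}+\mathsf{MHA})$. Here $\mathsf{FF}$ is a ReLU network with one hidden layer of width $d_{\mathsf{FF}}$, and $\mathsf{MHA}$ sums the projected outputs of $H$ heads.

Each head forms queries, keys and values $q_i,k_i,v_i\in\mathbb F_s^r$ by linear maps, and computes the rounded sums

$$Z_i=\sum_{j\le i}[\exp\langle q_i,k_j\rangle],\qquad o_i=\sum_{j\le i}\Big[\big[[\exp\langle q_i,k_j\rangle]/Z_i\big]\,v_j\Big].\tag{1}$$

Any fixed convention for $Z_i=0$ is allowed. This case never arises in our constructions.

A $(k\otimes L)$ model applies a $k$-layer block $L$ times and has *effective depth* $kL$. This includes non-looped models, for which $L=1$. A model *composes $n$ elements of $G$* if, on every input $(\#,x_1,\dots,x_n)$ with $x_i\in G$, its most likely output at the last position is $x_1\cdots x_n$. The token $\#$ is at position 0.

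Throughout, $G$ is a fixed nontrivial finite group with identity $e$, and $C\ge1$ is a fixed constant. Implied constants depend only on $G$ and $C$. The constants $s_0,r_0,P_0$ are sufficiently large in terms of $G$, and $n$ is sufficiently large.

## 3 Theoretical analysis of loops and block size

### 3.1 Group composition problem

**Theorem 3.1.** Let $s\ge s_0$, $r_0\le r\le n^C$ and $2\le H\le n^C$. Consider transformers with these parameters and with $d,d_{\mathsf{FF}}\le n^C$. Put

$$\tau=1+\frac{\log n}{\min\{sr+\log H,\ s+\log\log n\}}.$$

1. Every such transformer that composes $n$ elements of $G$ has effective depth $\Omega(\tau)$.
2. If $G$ is solvable or $s\le C\log\log n$, then some such $(1\otimes T)$ transformer composes $n$ elements of $G$ with $T=O(\tau)$.

The results behind this theorem also give the exchange rate between loops and parameters. We count every weight and bias of the looped block, including zeros, and exclude the embedding and output tables.

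**Corollary 3.2.** Fix a constant precision $s\ge s_0$ and let $P_0\le P\le n^C$. The least number of loops with which a one-layer block of at most $P$ parameters composes $n$ elements of $G$ is

$$\Theta_s\left(\frac{\log n}{\min\{\sqrt P,\ \log\log n\}}\right).$$

Both statements are derived in Appendix A.4 from the next three theorems.

### 3.2 Narrow heads need many loops

The first lower bound says that a shallow model with narrow heads ignores many of its input tokens.

**Theorem 3.3 (Restriction theorem).** Consider a transformer of effective depth $T$ with $H$ heads of dimension $r$ per layer. Suppose each head has at most $Q$ possible query vectors; one can always take $Q=K^{\min\{d,r\}}$. Let $x_1,\dots,x_n$ be independent and uniform in a finite alphabet $\Sigma$, and put

$$\Lambda=32\,(|\Sigma|HQrK^2)^2,\qquad m=(n-1)/\Lambda^T.$$

There is a randomized procedure that adaptively reveals input tokens and has two properties.

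1. The revealed tokens determine the output, even after any number of appended dummy tokens or greedy CoT steps.
2. With probability at least $1-2\exp(-m/2)$, at least $m$ tokens remain unrevealed.

In particular, for $\Sigma=G$ the model outputs the product with probability at most $1/|G|+2\exp(-m/2)$.

The proof, in Appendix A.1, has three steps.

- **Accumulators.** Enumerating the possible queries and denominators in (1) turns attention into a family of running sums. The size of this family does not depend on $n$.
- **Low influence.** Rounded addition is monotone. A martingale argument then shows that a running sum over $b$ independent pieces is sensitive to only $O(K|\Sigma|\sqrt b)$ of them on average.
- **Restriction.** In each batch of $b$ unrevealed tokens, we try to keep one that affects no running sum beyond the batch. We then repeat at the next layer.

The proof never uses the form of the MLP or of the query, key and value maps. With $Q=K^r$, it allows arbitrary position-dependent maps on states of any size, including normalization and rotary embeddings. It also applies to any ordered $K$-element number format with monotone addition.

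### 3.3 Wide models need loops or precision

Theorem 3.3 becomes trivial when a query has $\log n$ bits. The second lower bound covers wide heads.

**Theorem 3.4.** If a transformer of precision $s$ with $d,d_{\mathsf{FF}},r,H\le n^C$ composes $n$ elements of $G$, then its effective depth is

$$\Omega\left(\frac{\log n}{s+\log\log n}\right).$$

Read backwards, a saturating sum becomes a question about where an ordinary walk first leaves an interval. That question can be answered modulo a prime of size $2^{O(s)}$. Each layer therefore has probabilistic degree $(2^s\log n)^{O(1)}$, and the Razborov–Smolensky method applies. See Appendix A.2.

### 3.4 Looped models can match both bounds

**Theorem 3.5.** Let $s\ge s_0$, $r\ge r_0$ and $H\ge2$. There is a $(1\otimes T)$ transformer with $d=O(Hr)$ and $d_{\mathsf{FF}}=O(H)$ that composes $n$ elements of $G$, where

$$T=O\left(\frac{\log n}{\min\{sr+\log H,\ \log\log n\}}\right).$$

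If $G$ is solvable, there is also one with $T=O(1+(\log n)/s)$. For given $s,r,H$, only the positional embeddings and the loop count depend on $n$.

The construction evaluates a product tree. We outline it here and give the details in Appendix A.3.

- **Reusing addresses.** Adding $-B$ twice erases a running sum. All nodes on one level of the tree can therefore share the same addresses.
- **Looping without a clock.** A token of $O(1)$ bits cannot count the levels. Instead, the instructions for each node are stored with its first child and forwarded with the data.
- **Tokens as a lookup table.** To multiply $k$ elements in $O(1)$ loops, idle tokens test all possible tuples in parallel. This needs only $k$ addresses, and the heads provide $2^{\Omega(sr+\log H)}$.
- **Counting.** For solvable groups, a constant number of modular counts multiply up to $2^s-1$ elements.

### 3.5 CoT cannot replace loops in narrow models

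**Corollary 3.6.** Fix a constant precision $s\ge s_0$. One fixed block, with $O(1)$-bit positional embeddings depending on $n$, composes $n$ elements of $G$ in $O(\log n)$ loops. In contrast, a transformer of constant effective depth with $n^{o(1)}$ heads of dimension $o(\log n)$ has accuracy at most $1/|G|+\exp(-n^{1-o(1)})$ on uniform inputs, after any number of CoT steps.

The condition on the head dimension is sharp. At dimension $O(\log n)$, the circuit simulation of Li et al. (2024) solves the problem with $O(n)$ CoT steps.

## 4 Related work

Liu et al. (2023) give logarithmic-depth transformers for all finite automata, and constant-depth ones for solvable automata. Saunshi et al. (2025) obtain the logarithmic bound for groups with one looped layer. Merrill and Sabharwal (2025) obtain it with a fixed block and no positional embeddings, using logarithmic precision and averaging-hard attention. Both looped constructions store $\Theta(\log n)$ bits per token. Svete et al. (2026) evaluate circuits with padded looped transformers, including at constant precision.

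Li et al. (2024) observe that rounded addition is an ordered automaton, and deduce that constant-depth, constant-precision transformers lie in $\mathsf{AC}^0$. Their simulation and Håstad (1986) give depth $\Omega(\log n/\log\log n)$ for parity. Circuits of matching depth are classical (Chandra et al., 1984), and our lookup tables use the same enumeration idea. That endpoint of Theorem 3.1 is therefore expected. Our contribution is the rest of the trade-off, including lower bounds above that endpoint and constructions of constant size. Chen et al. (2024) prove unconditional bounds for multilayer decoders on a different task, function composition over large domains.

The accumulators in Theorem 3.3 are monotone read-once branching programs (Meka and Zuckerman, 2013; Doron et al., 2021). Our influence estimate adapts the classical square-root bound for monotone Boolean functions. Layer-by-layer restrictions are standard in circuit complexity (e.g., Chaudhuri and Radhakrishnan, 1996). The closest analogues we know concern bus machines. Parity takes $\Omega(\log n)$ steps on a one-dimensional sub-bus array (Condon et al., 1996), and $\Omega((\log n)/k)$ steps on a $k\times n$ reconfigurable mesh without crossovers (MacKenzie, 1995). Our bound loses only the logarithm of the number of accumulators, which is what makes it tight for attention.

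Theorem 3.4 combines the method of Razborov (1987) and Smolensky (1987) with the duality between reflected and absorbed walks (Siegmund, 1976). Evaluating solvable groups by repeated modular counting goes back to Barrington (1989), and was used for transformers by Liu et al. (2023).

## 5 Conclusions, limitations and future work

At constant precision, the construction of Saunshi et al. can be improved in two ways. Its block can shrink to constant size while keeping $O(\log n)$ loops. Alternatively, heads of dimension $O(\log\log n)$ reduce the loop count to $O(\log n/\log\log n)$. Both loop counts are optimal up to constant factors, as are those in between.

We do not determine the optimum for non-solvable groups when $s\gg\log\log n$. At $s=\Theta(\log n)$, constant-depth transformers lie in $\mathsf{TC}^0$ (Li et al., 2024). Extending our upper bound to that case would therefore imply $\mathsf{TC}^0=\mathsf{NC}^1$ (Barrington, 1989).

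The results are asymptotic and give no useful numerical bound at the precision and head sizes of deployed models. The constructions rely on left-to-right saturating addition and on designed positional embeddings. We also make no claim about learning: Zhang et al. (2026) find that trained looped models often use a serial algorithm on these tasks. Whether training can find the faster algorithms is open.

## A Proofs

### A.1 Narrow heads need many loops

**Lemma A.1.** Let $X_1,\dots,X_b$ be independent and uniform in $\Sigma$. Let $z_k=\phi_{k,X_k}(z_{k-1})$, where $z_0$ is fixed and each $\phi_{k,a}$ is a nondecreasing self-map of a totally ordered $K$-element set. Call $k$ *pivotal* if $z_b$ is not constant as $X_k$ ranges over $\Sigma$ with the other variables fixed. The expected number of pivotal indices is at most $K|\Sigma|\sqrt b/2$.

*Proof.* Fix a threshold $\theta$ and let $f=\mathbf 1[z_b\ge\theta]$. Define the martingale differences

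$$D_k=\mathbb E[f\mid X_{\le k}]-\mathbb E[f\mid X_{<k}].$$

Condition on $X_{<k}$. Let $u(a)=\mathbb E[f\mid X_{<k},X_k=a]$, and let $\bar u$ be its average over $a$.

All later maps are nondecreasing. Hence the Boolean functions $f(X_{<k},a,\cdot)$ are totally ordered pointwise, in the order of the values $\phi_{k,a}(z_{k-1})$. Some two of them disagree exactly when the largest and smallest disagree. The conditional probability that varying $X_k$ can change $f$ is therefore

$$\max_a u(a)-\min_a u(a)\le\sum_a|u(a)-\bar u|=|\Sigma|\;\mathbb E\big[|D_k|\bigm| X_{<k}\big].$$

By Cauchy–Schwarz and orthogonality of martingale differences,

$$\sum_k\mathbb E|D_k|\le\Big(b\sum_k\mathbb ED_k^2\Big)^{1/2}=\sqrt{b\operatorname{Var}f}\le\sqrt b/2.$$

A pivotal index can change $f$ for some threshold. Summing over the at most $K$ thresholds proves the lemma. ∎

*Proof of Theorem 3.3.* Let $h_j^t$ be the state of position $j$ after $t$ layers.

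**Accumulators.** Consider layer $t+1$. For each head and each possible query $q$, define an accumulator that runs the first sum in (1) with $q_i=q$. For each head, query $q$, value $Z\in\mathbb F_s$ and output coordinate, define another that runs the second sum with $q_i=q$ and $Z_i=Z$. This gives at most $W=2HQrK$ accumulators.

At position $j$, each accumulator is updated by a nondecreasing map $z\mapsto[z+a]$, where $a$ is determined by $j$ and $h_j^t$. Moreover, $h_i^{t+1}$ is determined by $h_i^t$ and the accumulator values at $i$. Indeed, $h_i^t$ gives $q_i$, the accumulator for $q_i$ gives $Z_i$, and those for $(q_i,Z_i)$ give $o_i$.

**Invariant.** Call an unrevealed token *live*. After stage $t$, the live tokens lie in disjoint intervals $I_1<\dots<I_{m_t}$ within $[1,n-1]$, one per interval. Given the revealed tokens:

- for $j\in I_k$, the state $h_j^t$ depends only on the live token of $I_k$;
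- for every other $j\le n$, the state $h_j^t$ is constant.

At stage 0 we reveal $x_n$ and take singleton intervals, so $m_0=n-1$. Every decision below depends only on revealed values and independent randomness. Live tokens therefore remain independent and uniform, conditionally on the history.

**One stage.** Put $b=(WK|\Sigma|)^2$, so that $\Lambda=8b$. Split the intervals into $\lfloor m_t/b\rfloor$ batches of $b$ consecutive intervals, and reveal the tokens left over. The *hull* of a batch is the smallest interval containing it.

Process the batches from left to right, maintaining that all accumulators of layer $t+1$ are constant on entry to the current hull. This holds for the first batch by the invariant.

Within a hull, compose an accumulator's updates over one interval and the gap, if any, before the next interval of the batch. The result is a nondecreasing map that depends on one live token. Lemma A.1 thus applies to the accumulator's value at the end of the hull.

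Choose one of the $b$ live tokens uniformly and reveal the others. Whether the chosen token is pivotal depends only on revealed values. Given the history before this batch, it is pivotal for some accumulator with probability at most

$$WK|\Sigma|/(2\sqrt b)=1/2.$$

If it is pivotal, reveal it. Otherwise keep it live and take the hull as its new interval. In both cases all accumulators are constant at the end of the hull, and remain so up to the next hull. Inside the hull, the new states depend on at most the surviving token. This proves the invariant for $t+1$.

**Survivors.** Property 2 is trivial if $m<1$, so assume $m\ge1$. Put $a_t=(n-1)/\Lambda^t$. If $m_t\ge a_t$ and $t<T$, the number of batches is $N\ge m_t/(2b)\ge4a_{t+1}$. The number of survivors stochastically dominates $\mathrm{Bin}(N,1/2)$. By Hoeffding's inequality, it is less than $a_{t+1}$ with probability at most $\exp(-N/8)\le\exp(-a_{t+1}/2)$. Since $a_{T-j}\ge8^jm\ge m+7j$, these failure probabilities sum to at most $2\exp(-m/2)$.

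**Output.** After stage $T$, the revealed tokens determine $x_n$ and every accumulator of every layer at position $n-1$. They therefore determine all states at positions $n,n+1,\dots$, for fixed or greedily generated continuations. This is property 1.

Finally, if $\Sigma=G$ and some token is live, the product is conditionally uniform while the output is fixed. This gives the accuracy bound. ∎

### A.2 Wide models need loops or precision

Scale $\mathbb F_s$ to the integers in $[-M,M]$, where $M=2^{2s}-1$. Let $p>4M$ be prime. For an interval $I$, let $\chi_I(y)$ indicate that $y$ is congruent modulo $p$ to an integer in $I$.

**Lemma A.2.** Let $z_N$ be the saturating sum of $a_1,\dots,a_N\in[-M,M]$. For an integer $\theta\in(-M,M]$, put $\theta_j=\theta-\sum_{i>j}a_i$. Then

$$\mathbf 1[z_N\ge\theta]=\sum_{j=0}^N\chi_{I_j}(\theta_j)\prod_{i=j+1}^N\chi_{(-M,M]}(\theta_i),\tag{2}$$

where $I_0=(-2M,0]$ and $I_j=(-2M,-M]$ for $j\ge1$.

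*Proof.* Let $z_i$ be the running values, with $z_0=0$. Let $j^*$ be the largest $j\ge1$ with $\theta_j\notin(-M,M]$, or zero if there is none.

For $i>j^*$, saturation does not affect a comparison with $\theta_i$. So $z_i\ge\theta_i$ if and only if $z_{i-1}\ge\theta_{i-1}$. Hence $z_N\ge\theta$ if and only if $z_{j^*}\ge\theta_{j^*}$. Since $\theta_{j^*}\in(-2M,2M]$, this holds exactly when $\theta_{j^*}\in I_{j^*}$.

The integers in $(-2M,2M]$ are distinct modulo $p$. In (2), terms with $j>j^*$ vanish by their first factor, and terms with $j<j^*$ vanish by the factor $i=j^*$. The remaining term is the required indicator. ∎

*Proof of Theorem 3.4.* The effective depth $T$ is at least 1, so we may assume $s,T\le\log n$. Choose a prime $p>\max\{4M,|G|\}$ with $p=2^{O(s)}$. Represent each scaled number by its residue in $\mathrm{GF}(p)$. Every unary or binary operation is then a polynomial of degree at most $2p$.

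For a rounded sum, use $z_N=-M+\sum_\theta\mathbf 1[z_N\ge\theta]$ together with (2). Each indicator $\chi$ has degree less than $p$ in the summands. Replace each product of bits $b_i$ in (2) by

$$\prod_{l=1}^{t}\Big(1-\Big(\sum_i c_{l,i}(1-b_i)\Big)^{p-1}\Big),$$

with independent uniform $c_{l,i}\in\mathrm{GF}(p)$. On any fixed bits, this is wrong with probability at most $p^{-t}$. The rounded sum now has degree at most $p^2t$.

The transformer involves $n^{O(1)}$ such products. For a suitable $t=O(\log n)$, all of them are correct with probability at least $0.9$ on each input. Each layer, and the output map, has constant depth in terms of the operations just considered. So any function of the output token has probabilistic degree $\Delta\le(p^2t)^{O(T)}$ in the initial states.

Take $g\in G$ of prime order $\ell$. As $\ell\ne p$, some extension of $\mathrm{GF}(p)$ contains a primitive $\ell$th root of unity $\omega$. Restrict the inputs to $\{e,g\}$, encoded by $y_i\in\{1,\omega\}$. The initial states are affine in the $y_i$, and the output determines $\prod_i y_i$. Fixing the randomness gives a polynomial $F$ of degree at most $\Delta$ that equals $\prod_i y_i$ on a set $S$ of at least $0.9\cdot2^n$ inputs.

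We finish with Smolensky's argument. On $S$,

$$\prod_{i\in I}y_i=F\prod_{i\notin I}y_i^{-1},$$

and $y_i^{-1}$ is affine in $y_i$. Every function on $S$ is therefore a multilinear polynomial of degree at most $n/2+\Delta$. Comparing dimensions gives $0.9\cdot2^n\le\sum_{j\le n/2+\Delta}\binom nj$, so $\Delta=\Omega(\sqrt n)$. Taking logarithms proves the theorem. ∎

### A.3 Looped models can match both bounds

We describe the algorithm on an intermediate machine.

**Definition A.1 (Lane program).** Each position $0,\dots,n$ has a state of $O(1)$ bits. Initially this holds its token and a *label*, which may depend on the position and on $n$. Each position $i\ge1$ also has a fixed *send address* and a fixed *listen address* in $\{1,\dots,A\}$. There are $O(1)$ *lanes*, each either *common* or *addressed*. One step proceeds as follows.

1. Each position puts $0$, $1$ or $-B$ on each lane, as a fixed function of its state. Position 0 always puts $-B$.
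2. On a common lane, position $i$ hears all positions $j\le i$. On an addressed lane, it hears position 0 and those $j\le i$ whose send address is its listen address. Its *reading* is $u=[z+B]$, where $z$ is the rounded sum of what it hears.
3. It receives $\mathbf 1[u>0]$ from each lane. From a common lane it also receives $u\bmod|G|$ if $u$ is an integer, and an unspecified residue otherwise.
4. It updates its state by a fixed function of the state and the received values.

**Lemma A.3.** Fix a lane program. For sufficiently large $s,r$ and any $H\ge2$, a one-layer block with $d=O(Hr)$ and $d_{\mathsf{FF}}=O(H)$ simulates each step in $O(1)$ loops. It supports $A\ge3$ addresses, with $\log A=\Omega(sr+\log H)$. Labels and addresses enter only through the positional embeddings.

*Proof.* **Matching.** Put $\lambda=2s+1$, $R=2^{\lfloor s/3\rfloor}$ and $\nu=\lfloor(r-1)/3\rfloor$. For large $s$ we have $2\lambda R^2\le B$. We first make a head test equality of two strings of $\nu$ digits in $\{0,\dots,R-1\}$.

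For a query digit $a$ and a key digit $a'$, use the coordinate triples

$$(2\lambda a,\,-\lambda a^2,\,1)\qquad\text{and}\qquad(a',\,1,\,-\lambda a'^2).$$

All three products are exact. Starting from $z\le0$, the first addition cannot saturate, so the triple changes the running inner product to $\max\{-B,\,z-\lambda(a-a')^2\}$. A final coordinate adds $s$. The score is thus $s$ for equal strings and at most $-s-1$ otherwise. The key of position 0 is zero except in the final coordinate, so it matches every query.

The rounded exponential is $B$ for a match and $0$ otherwise. Hence $Z_i=B$, each match has weight 1, and the head returns the rounded sum of the matching values. Queries and keys are stored in positional coordinates that are never modified.

One head, in which all strings are equal, carries the common lanes. Each of the other $H-1$ heads carries all the addressed lanes. Reserve two strings, and let an address be a pair consisting of one of these heads and an unreserved string. Then $A=(H-1)(R^\nu-2)$.

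In heads other than that of its listen address, a position queries with the first reserved string. In heads other than that of its send address, its key is the second. Heads other than the listening one give reading zero, so the required bit is the OR of $\mathbf 1[u>0]$ over the addressed heads.

**Local computation.** The rest of a step is a ReLU network of constant depth and width $O(H)$ in rounded arithmetic. The reading is the neuron $\mathrm{relu}(z+B)$. Boolean functions of constantly many bits are built from $\mathrm{relu}(1-a)$ and $\mathrm{relu}(a+a'-1)$. For nonnegative $u,c\in\mathbb F_s$,

$$\mathbf 1[u\le c]=\mathrm{relu}\Big(1-2^{s-1}\,\mathrm{relu}\big(2\,\mathrm{relu}(u-c)\big)\Big),$$

even if a product saturates. Applying this test to a rounded sum of bits gives their OR. A lane value is $a-Ba'$ for two bits that are not both 1, and is formed by the value matrix.

For residues, let $q=|G|\le B$, and suppose the reading is an integer $N\le B$. Compute $x=N2^{-s}$ exactly, and then $[x\cdot[1/q]]=Y2^{-s}$. Here $Y$ is an integer with

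$$|Y-N/q|\le\tfrac12+N2^{-s-1}\le1.$$

One more neuron computes $(N-qY+q)2^{-s}$ exactly. The integer $N-qY+q$ lies in $[0,2q]$ and is congruent to $N$ modulo $q$. Constantly many comparisons therefore give the residue. These comparisons return bits on every other reading as well.

**Looping.** By copying values forward, arrange a step as a network with layers $0,\dots,J$, where $J=O(1)$. Each layer reads only the preceding one, and attention is called once between two layers. Give each neuron a residual coordinate, identifying the output layer $J$ with the input layer 0. The embeddings initialize layer 0.

The heads read their values from the appropriate layer and write into separate coordinates, initially zero. In every loop, the MLP erases each of those coordinates by adding $\mathrm{relu}(-z)-\mathrm{relu}(z)$. It also evaluates every neuron, and adds its new value minus its stored value to its coordinate. Both values lie in $[0,B]$, so the update is exact.

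Correct values advance one layer per loop, whatever the other layers contain. After $J$ loops, layer 0 holds the next state. ∎

**Lemma A.4 (Segmented counting).** Suppose some positions participate, and are divided in left-to-right order into teams of at least two. Each participant holds a bit and knows the parity of its team's index. In one step, it can learn the OR of the bits in its team up to itself. If the team has fewer than $2^s$ members, it can also learn their sum modulo $|G|$.

*Proof.* Use two common lanes. A participant of parity $c$ puts its bit on lane $c$ and $-B$ on the other lane. Nonparticipants other than position 0 put zero.

On entry to a team, its lane has value $-B$. For the first team this is due to position 0. For any later team, the preceding team has added $-B$ at least twice. After $N$ ones, the reading is therefore $\min\{N,B\}$. ∎

With $O(1)$ copies of these lanes, any fixed number of team members can send $O(1)$-bit messages to later members of their team.

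**Lemma A.5 (Most recent sender).** Suppose some positions send $O(1)$-bit messages, and the senders with each address are colored alternately 0 and 1. If each sender knows its color, then in one step every position receives the message of the most recent sender at its listen address, whenever there is one.

*Proof.* Use two addressed lanes per message bit. A sender of color $c$ puts its bit $a$ on lane $c$ and $-B$ on the other. By induction over the senders with this address, the two running sums are then $-B+a$ and $-B$. The OR of the two received bits is $a$. ∎

*Proof of Theorem 3.5.* **The tree.** We use an ordered tree with leaves $1,\dots,n$, all at level 0, in which each internal node has at least two children, all on the preceding level. The *value* of a node is the product of its leaves. Its *holder* is its rightmost leaf. Each position other than $n$ holds a non-last child exactly once, namely the highest node that it holds.

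For $k\ge3$, any $N\ge2$ consecutive nodes can be split into $\lceil N/k\rceil$ consecutive sets of between 2 and $k$ nodes, because $2\lceil N/k\rceil\le N$. We build each level in this way, with a value of $k$ specified below.

Each level has one of three types: *direct*, *table* or *counting*. The *tag* of a node records whether it is the root, whether it is a last child, its parent's type, and the parity of its parent's index within its level. A leaf has its tag in its label. The tag of an internal node is stored in the label of the holder of its first child. Each position thus stores at most two tags.

The program runs in phases with a common, constant number of steps. At the start of phase $t$, exactly the holders of level $t-1$ are *active*, and each knows its node's value and tag. The holders of siblings form the teams of Lemma A.4.

During the phase, the last member of each team learns the parent's value, as described below. The first member then sends it the parent's tag, and all members but the last become inactive. This restores the invariant.

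Consider a parent $v$ whose children have values $y_1,\dots,y_j$ and holders $p_1<\dots<p_j$.

**Direct levels.** Here $j\le3$. The other holders send their values to $p_j$, which multiplies them with its own.

**Table levels.** Here $j\le k$. Suppose the lowest $t_0$ levels are direct, where $2^{t_0}>k|G|^k$. The *workspace* of $v$ consists of the $j|G|^{j-1}$ positions immediately after $p_{j-1}$. It lies within the leaves of a single level-$t_0$ node and excludes that node's holder. In particular, it precedes $p_j$. Different parents have different positions $p_{j-1}$, each of which holds a level-$t_0$ node. Hence the intervals

$$\{p_{j-1}\}\cup\operatorname{workspace}(v)\tag{3}$$

are disjoint over all table nodes on all levels.

Divide the workspace into runs of $j$ positions, one run for each $\sigma\in G^{j-1}$. For $a<j$, the $a$th position of the run listens at address $a$ and stores $\sigma_a$ in its label. The last position stores $\sigma_1\cdots\sigma_{j-1}$. For $a<j$, the holder $p_a$ has send address $a$.

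A holder sends at its address in only one phase, so its color for Lemma A.5 fits in its label. The parities of the runs, of the intervals (3), and of $v$ within its level also go into the relevant labels. Each position has constantly many roles, so labels still have $O(1)$ bits.

The following four steps run in every phase, on their own lanes and state bits.

1. Active holders of non-last children of table nodes send their values, by Lemma A.5. Each listening workspace position raises a flag if it receives anything other than its stored $\sigma_a$.
2. With the runs as teams, the last position of each run learns whether the run has a flag.
3. With the intervals (3) as teams, $p_{j-1}$ announces whether it is currently active as a non-last child. Each workspace thereby learns whether this is the phase of its node.
4. In such a workspace, the last position of the unflagged run sends its stored product to $p_j$. These pairs are the teams. The holder $p_j$ multiplies the result on the right by $y_j$.

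During the phase of $v$, the most recent sender with address $a<j$ before its workspace is $p_a$. So exactly one run is unflagged, the one with $\sigma=(y_1,\dots,y_{j-1})$. Thus $p_j$ obtains the value of $v$. Workspaces of other levels take no part in step 4.

Take $k=\min\{A,\lceil\sqrt{\log n}\rceil+2\}$ and the least admissible $t_0$, which is $O(k)$. Use table levels above level $t_0$. The number of phases is at most

$$t_0+\lceil\log_k n\rceil=O(\log n/\log k).$$

Lemma A.3 now gives the first bound of the theorem.

**Counting levels.** Suppose $G$ is solvable, and let $j\le k=2^s-1$. Holder $p_a$ keeps a pair $(g_a,w_a)$, initially $(y_a,e)$, with the invariant

$$y_1\cdots y_a=g_1\cdots g_a\,w_a.$$

Let $N_a(h)$ count the occurrences of $h$ among $g_1,\dots,g_a$. Put $c_a=\prod_{h\in G}h^{N_a(h)}$, in a fixed order, so that $c_0=e$. By Lemma A.4, holder $p_a$ learns these counts modulo $|G|$. They determine $c_a$ and, after removing its own contribution, $c_{a-1}$. It sets

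$$g_a\leftarrow c_{a-1}g_ac_a^{-1},\qquad w_a\leftarrow c_aw_a.$$

The invariant is preserved because the product telescopes.

If all the old $g_a$ lie in a subgroup $U$, then $c_a=c_{a-1}g_a$ in the abelian group $U/[U,U]$. So all the new $g_a$ lie in $[U,U]$. After as many steps as the derived length of $G$, every $g_a$ equals $e$, and $w_j$ is the parent's value. Using counting levels throughout takes $\lceil\log_k n\rceil=O(1+(\log n)/s)$ phases, which gives the second bound.

In both constructions position $n$ holds the root, and we store its value in one-hot form. The output matrix assigns logit $B$ to that element and zero to every other token. ∎

### A.4 Remaining proofs

*Proof of Theorem 3.1.* Apply Theorem 3.3 with $Q=K^r$. Perfect accuracy requires $1\le\frac12+2\exp(-m/2)$, so $m<3$. Since $\log\Lambda=O(sr+\log H)$, we get $T=\Omega(\log n/(sr+\log H))$. Together with Theorem 3.4 and $T\ge1$, this proves part 1.

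For part 2, apply Theorem 3.5 using at most $\lceil\log n\rceil$ of the available heads and head coordinates, and set the unused ones to zero. This leaves its loop bounds unchanged and ensures $d,d_{\mathsf{FF}}\le n^C$. If $s\le C\log\log n$, its first bound is $O(\tau)$. Otherwise $G$ is solvable and $s+\log\log n=O(s)$, so its second bound is $O(\tau)$. ∎

*Proof of Corollary 3.2.* A block with at most $P$ parameters has $Hdr\le P$, so $\min\{d,r\}\le\sqrt P$. Taking $Q=K^{\min\{d,r\}}$ in Theorem 3.3 gives $\log\Lambda=O_s(\sqrt P)$, and hence $T=\Omega_s(\log n/\sqrt P)$. Theorem 3.4 gives $T=\Omega_s(\log n/\log\log n)$.

Conversely, Theorem 3.5 with $H=2$ uses $O(r^2)$ parameters. Taking $r$ to be a small constant multiple of $\sqrt P$ gives the upper bound. ∎

*Proof of Corollary 3.6.* The first statement is Theorem 3.5 with $r=r_0$ and $H=2$. Under the hypotheses of the second, $\Lambda^T=n^{o(1)}$, so Theorem 3.3 applies with $m=n^{1-o(1)}$. ∎
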